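\documentclass[onecolumn,aps,prx,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Hint}{H_{\mathrm{int}}}
\newcommand{\g}{\mathfrak g}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fM}{\mathfrak M}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textbf{Step #1}\par\nobreak\smallskip}

\begin{document}

\title{Symmetry Is the Only Obstruction to Universal Dynamics under Global Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

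\begin{abstract}
Quantum simulators driven by global pulses scale well, but it is hard to tell which of them are universal. For the nearest-neighbor Ising chain, Hu \emph{et al.} found that any control breaking the reflection suffices. Their conjectured extension to graphs is false, and the exact criterion known for general graphs involves symmetries of two copies of the system. Here we prove that ordinary symmetries are the only obstruction. Take any connected array with an anisotropic exchange interaction whose couplings have one sign and arbitrary range, together with global rotations and arbitrary additional controls. It is universal if and only if no nonscalar operator commutes with the controls. Even when such operators exist, the array is fully controllable on the invariant subspace generated by the polarized state, so every gate on the Dicke manifold can be realized exactly. We then show that the symmetries of an open rectangular array in any dimension $d$, with sides at least $2d+4$, are linear combinations of lattice symmetries. Few-body controls give universality exactly when they break every lattice symmetry. This remains true with long-range tails, including the untruncated van der Waals interaction on the square lattice. For local fields, the geometric criterion also holds on every tree, but it fails on the even square torus.
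\end{abstract}

\maketitle

\section{Introduction}

Global control replaces the individual addressing of qubits by a few fields that act on a whole array. Explicit constructions show that this can suffice for quantum computation \cite{Lloyd,Benjamin,Raussendorf,FT,Cesa,Werner}. Each of them is tailored to one architecture. For a given simulator, whose geometry and interactions are fixed, one would like a criterion that decides whether all unitaries can be reached.

Hu \emph{et al.}\ \cite{Hu} gave such a criterion in one dimension. An open chain with uniform $X$, $Z$ and nearest-neighbor $ZZ$ controls becomes universal exactly when a further control breaks its reflection. They conjectured that breaking all automorphisms plays the same role on any connected graph. Gargiulo, Menta, Giovannetti and Zeier \cite{Gargiulo} disproved this in two ways. A graph can have hidden symmetries that do not come from automorphisms, and a linear combination of automorphisms can survive when each one is broken. On the positive side, the results of Mao, Yuan, Allcock and Zhang \cite{Mao} imply universality for almost all graphs, for generic weights, and for several asymmetric families, such as suitable grids with an added vertex.

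The absence of symmetries is thus known to be necessary. For a general control system it is not sufficient, because $\su(2^N)$ has many proper subalgebras that act irreducibly. The exact criterion proposed in Ref.~\cite{Gargiulo} is therefore that of Zeier and Schulte-Herbr\"uggen \cite{ZSH}, which requires finding all symmetries of the adjoint action, or equivalently of two copies of the system. Reference~\cite{Gargiulo} also leaves open the case of practically relevant connectivities. Two questions remain. Can a globally controlled array fail to be universal although it has no symmetry? And on which lattices does geometry account for all symmetries?

In this work, we answer the first question in the negative for every connected array with an anisotropic interaction whose couplings have one sign. The geometry, the range of the interaction and the additional controls are arbitrary (Theorem~\ref{thm:main}). The proof also gives full control on the invariant subspace generated by $\ket{0\cdots0}$, whatever symmetries are present. In particular, it gives exact control of the Dicke manifold. This was known for uniform all-to-all couplings \cite{AD}, and was described as an open problem for dipolar Rydberg arrays in Ref.~\cite{Dicke}.

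For the second question, we prove that large open rectangular arrays have no hidden symmetries in any dimension. The conjecture of Ref.~\cite{Hu} holds on them for all controls whose terms act on at most $N/13$ of the $N$ qubits (Theorem~\ref{thm:box}). The case $d=1$, which needs no restriction on the controls, contains the theorem of Ref.~\cite{Hu} and extends it to long-range tails up to a sharp threshold. We also prove the conjecture for local fields on all trees (Theorem~\ref{thm:tree}).

\section{Universality criteria under global controls}

\subsection{Minimal requirement on an arbitrary array}

Consider $N\ge2$ qubits on a set of sites $\Lambda$, with Hilbert space $\cH$ and Pauli vectors $\vec\sigma_j=(X_j,Y_j,Z_j)$. The \emph{controls} are
\begin{equation}\label{eq:controls}
H_X=\sum_jX_j,\qquad H_Z=\sum_jZ_j,\qquad \Hint,\qquad H_1,\dots,H_m .
\end{equation}
Here $\Hint$ is the native interaction, and $H_1,\dots,H_m$ are arbitrary Hermitian operators, with $m=0$ allowed. Let $\g$ be the dynamical Lie algebra, generated over $\mathbb R$ by $i$ times the controls. The system is \emph{universal} if $\g\supseteq\su(2^N)$. Every unitary is then reached exactly, up to a phase, even if $\Hint$ cannot be switched off \cite{JS}. A \emph{symmetry} is an operator that commutes with all controls.

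We allow interactions of the form
\begin{equation}\label{eq:int}
\Hint=\sum_{i<j}J_{ij}\,\vec\sigma_i\cdot M\vec\sigma_j+H_{\mathrm{loc}},
\end{equation}
where $M$ is a real $3\times3$ matrix and $H_{\mathrm{loc}}$ is a sum of Hermitian one-qubit operators. We call $\Hint$ \emph{anisotropic} if $M+M^{T}$ is not a multiple of the identity. Ising, $XY$, secular dipolar and Rydberg density interactions all have this form and are anisotropic.

\begin{theorem}[Minimal requirement on an arbitrary array]\label{thm:main}
Let $\Hint$ in Eq.~\eqref{eq:int} be anisotropic. Suppose that all $J_{ij}\ge0$ and that the pairs with $J_{ij}>0$ form a connected graph on $\Lambda$. Let $\cK$ be the smallest subspace that contains $\ket{0\cdots0}$ and is invariant under the controls. Then the restriction of $\g$ to $\cK$ contains $\su(\cK)$. Consequently, the following are equivalent:
\begin{enumerate}
\item[(i)] the system is universal;
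\item[(ii)] every symmetry is a multiple of the identity;
\item[(iii)] $\cK=\cH$.
\end{enumerate}
\end{theorem}

An overall sign can be absorbed in $M$, so ferromagnets and antiferromagnets are both covered. Condition (iii) can be tested by repeatedly applying the controls to one vector of length $2^N$. No commutators need to be computed.

Global rotations of $\ket{0\cdots0}$ span the Dicke manifold, the space of permutation-invariant states. Hence $\cK$ always contains this space, and we obtain the following consequence already for $m=0$.

\begin{corollary}[Exact control of the Dicke manifold]
Under the hypotheses of Theorem~\ref{thm:main}, global pulses realize every unitary on the Dicke manifold exactly, up to a phase and with no leakage at the final time. In particular, they prepare GHZ, $W$ and Dicke states from $\ket{0\cdots0}$ in any connected geometry.
\end{corollary}

\subsection{Geometric criteria for rectangular arrays and trees}

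Theorem~\ref{thm:main} reduces universality to finding the symmetries. We do this for interactions in which neighbors dominate. Write $n_j=(I-Z_j)/2$.

\begin{definition}[Dominated interaction]\label{def:dom}
Let $G$ be a graph on $\Lambda$ with adjacency matrix $(a_{ij})$, and let $(t_{ij})$ be a real symmetric matrix with zero diagonal. We say that $\Hint$ is \emph{dominated by $G$} in either of the following cases:
\begin{align}
\Hint&=\sum_{i<j}(a_{ij}+t_{ij})Z_iZ_j, && \max_j\sum_i|t_{ij}|<\tfrac12;\label{eq:ising}\\
\Hint&=\sum_{i<j}(a_{ij}+t_{ij})n_in_j, && t_{ij}\ge0,\quad \max_j\sum_it_{ij}<1.\label{eq:ryd}
\end{align}
\end{definition}

The tail $t$ need not respect any lattice symmetry. On a chain, both forms include couplings $1/r^\alpha$ with $\alpha\ge3$, since $2(\zeta(3)-1)<1/2$. On the square lattice, Eq.~\eqref{eq:ryd} includes the full Rydberg interaction $1/r^6$, whose tail is at most $4\cdot2^{-3}+\sum_{r\ge2}8r\cdot r^{-6}<0.8$.

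A \emph{rectangular array} is a set $\Lambda=\prod_{k=1}^d\{1,\dots,L_k\}$ with its nearest-neighbor graph. Its point group $\Gamma$ consists of the maps that permute axes of equal length and then apply some of the reflections $x_k\mapsto L_k+1-x_k$. Let $U_g$ be the qubit permutation defined by $g\in\Gamma$. An operator is \emph{$q$-body} if it is a linear combination of Pauli strings that each act on at most $q$ qubits, which need not be close together.

\begin{theorem}[Minimal requirement on a rectangular array]\label{thm:box}
Let $\Lambda$ be a rectangular array with $d=1$ and $N\ge2$, or with $d\ge2$ and all $L_k\ge2d+4$. Let $\Hint$ be dominated by its nearest-neighbor graph.
\begin{enumerate}
\item[(a)] Every operator that commutes with $H_X$, $H_Z$ and $\Hint$ has the form $\sum_{g\in\Gamma}c_gU_g$. For arbitrary $H_1,\dots,H_m$, the system is universal if and only if no nonscalar operator of this form is a symmetry.
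\item[(b)] Suppose that $d=1$, or that $H_1,\dots,H_m$ are $q$-body with $q\le N/13$. Then the system is universal if and only if no $U_g$ with $g\ne1$ is a symmetry.
\end{enumerate}
\end{theorem}

For $d=1$ and $t=0$ in Eq.~\eqref{eq:ising}, part (b) is the main theorem of Ref.~\cite{Hu}. For $d=2$, it says that a rectangular Rydberg array with sides at least $8$ and one additional detuning pattern is universal exactly when no reflection or rotation of the array preserves the pattern.

\begin{theorem}[Minimal requirement on a tree]\label{thm:tree}
Let $G$ be a tree on $N\ge2$ sites, let $\Hint=\sum_{i<j}a_{ij}Z_iZ_j$, and let $H_1,\dots,H_m$ be local fields, that is, operators $\sum_j\vec b_j\cdot\vec\sigma_j$. The system is universal if and only if no nontrivial automorphism of $G$ preserves all these fields. In particular, every asymmetric tree is universal without additional controls.
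\end{theorem}

\subsection{Limits of the criteria}

The following examples show the role of the hypotheses.

\begin{example}[Mixed signs]
Let $N=3$, $m=0$ and $\Hint=Z_1Z_2-Z_2Z_3$. The associative algebra generated by the controls contains $e^{i\pi\Hint/2}=Z_1Z_3$. Conjugating $H_X$ by this operator isolates $X_2$, and hence $Z_2$. The algebra then contains $Z_2\Hint=Z_1-Z_3$, and so all Pauli operators. Thus every symmetry is scalar. However, $\Omega=\mathrm{SWAP}_{13}Y^{\otimes3}$ satisfies $\Omega h\Omega^{-1}=-h^{T}$ for each control $h$. This relation passes to commutators and fails for $Z_1Z_3$, so the system is not universal. The sign condition in Theorem~\ref{thm:main} therefore cannot be dropped.
\end{example}

\begin{example}[The constant $1/2$ is sharp]
Take a four-site chain in Eq.~\eqref{eq:ising} whose only tail couplings are $t_{13}=t_{24}=1/2$, as in the Majumdar--Ghosh model \cite{MG}. On the product of singlets on $\{1,2\}$ and $\{3,4\}$ we have $Z_2=-Z_1$ and $Z_4=-Z_3$. This state is therefore an eigenvector of $\Hint$. It is annihilated by $H_X$, $H_Z$ and $H_1=Z_1+Z_2$. The system is not universal, although $H_1$ breaks the reflection.
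\end{example}

\begin{example}[Many-body controls]
For $d\ge2$, some restriction on $q$ is needed in Theorem~\ref{thm:box}(b). Let $\ket{x}$ have a single excitation, at a site $x$ with trivial stabilizer. Put $\ket\chi=\sum_gw_g\ket{gx}$, where $\sum_gw_g=0$ and the $|w_g|$ are distinct. Then $H_1=\ket\chi\bra\chi$ commutes with $\sum_gU_g$, but with no $U_g\ne I$. This is the second mechanism of Ref.~\cite{Gargiulo}.
\end{example}

\begin{example}[Periodic boundaries]
Take the nearest-neighbor Ising model on the $L\times L$ torus, with $L\ge4$ even. Call the plaquette with lower left corner $(i,j)$ black if $i+j$ is even. In it, pair $(i,j)$ with $(i+1,j+1)$ if $i$ is even, and $(i+1,j)$ with $(i,j+1)$ if $i$ is odd. Each site lies in exactly one pair. The product of singlets on the pairs is the Shastry--Sutherland state, a known exact eigenstate \cite{SS,Dai,PW}. Indeed, every edge lies in one black plaquette, and that plaquette contributes $(Z_a+Z_b)(Z_c+Z_e)$, where $\{a,b\}$ is its pair.

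Let $H_1=\sum_jb_jZ_j$, with $b$ constant on each pair and different on different pairs. All controls annihilate the singlet state, so the system is not universal. Yet $H_1$ breaks every automorphism. An automorphism preserving $H_1$ preserves each pair $\{a,b\}$. It cannot exchange $a$ and $b$, because only $a$ is adjacent to the pair in the other black plaquette at $a$.
\end{example}

\section{Discussion and Outlook}

For anisotropic interactions with couplings of one sign, universality under global control fails only when there is a conserved operator. On large open rectangular arrays, all such operators come from the point group. The torus shows that the boundary matters for the second statement.

Several questions are not settled here. Theorem~\ref{thm:main} excludes isotropic exchange and couplings of mixed sign. It applies to small or thin rectangles and to other lattices, but we have not determined their symmetries. Finally, like the theorem of Ref.~\cite{Hu}, our results concern reachability and give no bound on the pulse duration.

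\section{Methods}

\subsection{Proof ideas for the main theorem}

The two-copy criterion of Ref.~\cite{ZSH} asks whether the identity and the swap span the symmetries of the doubled system. We verify it by following one vector, $\ket{0\cdots0}\otimes\ket{1\cdots1}$. The tensor product of a highest and a lowest weight vector is cyclic, a classical fact in representation theory \cite{PRV}. A two-copy symmetry is therefore determined by its value on this vector.

The new observation is that the interaction leaves only two dimensions for that value. It supplies a Hamiltonian whose top eigenspace is spanned by $\ket{0\cdots0}$ and $\ket{1\cdots1}$. A two-copy symmetry must preserve the tensor square of this eigenspace, as well as the total magnetization. Appendix~\ref{app:main} gives the details, including proofs of the two known ingredients.

\subsection{Proof ideas for the geometric criteria}

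Global pulses can address the set of sites with an odd number of neighbors in an already addressable set. This parity splitting is due to Mao \emph{et al.}\ \cite{Mao}, who also use the spectral filtering that we apply to the tail. Related refinements for graphs with a pinned vertex appear in Ref.~\cite{Bach}. On a rectangular array, we use parity splitting to send waves inward from the boundary, in the spirit of Refs.~\cite{Raussendorf,FT}. The waves give identical, complete control of $|\Gamma|$ congruent blocks. Schur--Weyl duality then expresses every symmetry through permutations of the blocks, and we show that only the elements of $\Gamma$ survive (Appendix~\ref{app:box}). For trees, we combine parity splitting with Lov\'asz's homomorphism counting \cite{Lovasz}, taken modulo two as by Faben and Jerrum \cite{FJ} (Appendix~\ref{app:tree}).

\begin{thebibliography}{99}
\bibitem{Lloyd} S. Lloyd, Science \textbf{261}, 1569 (1993).
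\bibitem{Benjamin} S. C. Benjamin, Phys. Rev. Lett. \textbf{88}, 017904 (2001).
\bibitem{Raussendorf} R. Raussendorf, Phys. Rev. A \textbf{72}, 052301 (2005).
\bibitem{FT} J. Fitzsimons and J. Twamley, Phys. Rev. Lett. \textbf{97}, 090502 (2006).
\bibitem{Cesa} F. Cesa and H. Pichler, Phys. Rev. Lett. \textbf{131}, 170601 (2023).
\bibitem{Werner} M. Werner, \emph{Polynomial equivalence of the global transverse-field Ising model and the gate model of quantum computation}, arXiv:2607.01227.
\bibitem{Hu} H.-Y. Hu, A. McClain Gomez, L. Chen, A. Trowbridge, A. J. Goldschmidt, Z. Manchester, F. T. Chong, A. Jaffe, and S. F. Yelin, \emph{Universal dynamics with globally controlled analog quantum simulators}, arXiv:2508.19075.
\bibitem{Gargiulo} R. Gargiulo, R. Menta, V. Giovannetti, and R. Zeier, \emph{Obstructions to universality in globally controlled qubit graphs}, arXiv:2604.18699.
\bibitem{Mao} R. Mao, P. Yuan, J. Allcock, and S. Zhang, \emph{QAOA-MaxCut has barren plateaus for almost all graphs}, arXiv:2512.24577.
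\bibitem{ZSH} R. Zeier and T. Schulte-Herbr\"uggen, J. Math. Phys. \textbf{52}, 113510 (2011).
\bibitem{AD} F. Albertini and D. D'Alessandro, \emph{Controllability of symmetric spin networks}, arXiv:1803.06689.
\bibitem{Dicke} I. Pannier-G\"unther, V. Buchemmavari, P. M. Poggi, and I. H. Deutsch, \emph{Quantum optimal control of the Dicke manifold in dipolar Rydberg atom arrays}, arXiv:2606.02283.
\bibitem{JS} V. Jurdjevic and H. J. Sussmann, J. Differential Equations \textbf{12}, 313 (1972).
\bibitem{MG} C. K. Majumdar and D. K. Ghosh, J. Math. Phys. \textbf{10}, 1388 (1969).
\bibitem{SS} B. S. Shastry and B. Sutherland, Physica B+C \textbf{108}, 1069 (1981).
\bibitem{Dai} D. D. Dai, \emph{Exact valence-bond solid scars in the square-lattice Heisenberg model}, arXiv:2412.08874.
\bibitem{PW} C. Polvara and W. Witczak-Krempa, \emph{Exact many-body scars of generic spin models from singlet covers}, arXiv:2611.29754.
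\bibitem{PRV} K. R. Parthasarathy, R. Ranga Rao, and V. S. Varadarajan, Ann. of Math. \textbf{85}, 383 (1967).
\bibitem{Bach} B. Bach, B. Tsvelikhovskiy, J. Falla, and I. Safro, \emph{Efficient estimation of reduced QAOA expressibility on acyclic graphs}, arXiv:2609.03317.
\bibitem{Lovasz} L. Lov\'asz, Acta Math. Acad. Sci. Hungar. \textbf{18}, 321 (1967).
\bibitem{FJ} J. Faben and M. Jerrum, Theory of Computing \textbf{11}, 35 (2015).
\bibitem{GW} R. Goodman and N. R. Wallach, \emph{Symmetry, Representations, and Invariants} (Springer, 2009).
\end{thebibliography}

\clearpage
\appendix
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Notation and Preliminaries}

We work with $\fL=\g+i\g$, the complex Lie algebra generated by the controls. It is closed under adjoints, and its skew-Hermitian elements are exactly those of $\g$. Any complex Lie algebra of operators is invariant under polynomials in $\mathrm{ad}_h=[h,\,\cdot\,]$ and under conjugation by $e^{ih}$, for each of its elements $h$. If it contains $H_X$ and $H_Z$, then it contains $H_Y=\sum_jY_j$ and is invariant under all global rotations.

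For $A\subseteq\Lambda$, put $Z_A=\sum_{j\in A}Z_j$, and define $X_A$ and $Y_A$ likewise. Given a graph on $\Lambda$, we write $i\sim j$ for adjacency and $\partial A$ for the set of sites with an odd number of neighbors in $A$. Thus $\partial\Lambda$ is the set of sites of odd degree.

\begin{definition}[Addressable set]
Let $\fM$ be a complex Lie algebra of operators on $\cH$ that contains $H_X$ and $H_Z$. A set $A$ is \emph{addressable} in $\fM$ if $Z_A\in\fM$. By global rotations, this is equivalent to $X_A\in\fM$ and to $Y_A\in\fM$.
\end{definition}

\begin{lemma}[Level sets]\label{lem:level}
Addressable sets are closed under complements and intersections. If $\sum_jb_jZ_j\in\fM$, then every level set of $b$ is addressable.
\end{lemma}
\begin{proof}
We have $[\sum_jb_jX_j,\sum_jb'_jY_j]=2i\sum_jb_jb'_jZ_j$. Hence the functions $b$ with $\sum_jb_jZ_j\in\fM$ form a unital algebra under pointwise multiplication. The indicator of a level set of $b$ is a polynomial in $b$.
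\end{proof}

We use Schur--Weyl duality \cite{GW} in the following form. An operator on $V^{\otimes n}$ that commutes with $\sum_{a=1}^nI^{\otimes(a-1)}\otimes K\otimes I^{\otimes(n-a)}$ for every traceless $K$ is a linear combination of permutations of the $n$ factors.

\section{Universality on arbitrary arrays}\label{app:main}

Here we prove Theorem~\ref{thm:main}. Put $u=\ket{0\cdots0}$ and $w=\ket{1\cdots1}$. These vectors span the top and bottom eigenspaces of $H_Z$, respectively. Both lie in $\cK$, because $w$ is a global rotation of $u$ up to a phase.

\medskip\noindent\textbf{Proof sketch.}
Step 1 finds an element of $\fL$ whose top eigenspace is spanned by $u$ and $w$. Step 2 shows that $u\otimes w$ generates $\cK\otimes\cK$. Step 3 determines the two-copy symmetries, and Step 4 recovers the Lie algebra from them.

\proofstep{1: A Hamiltonian that selects the two polarized states}

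\begin{lemma}\label{lem:D}
The operator $D=\sum_{i<j}J_{ij}(2Z_iZ_j-X_iX_j-Y_iY_j)$ lies in $\fL$. Its top eigenspace is $\mathrm{span}\{u,w\}$.
\end{lemma}
\begin{proof}
A global rotation acts on Eq.~\eqref{eq:int} by $M\mapsto OMO^{T}$, with $O\in SO(3)$. The scalar, antisymmetric and traceless symmetric parts of $M$ carry spins $0$, $1$ and $2$. The term $H_{\mathrm{loc}}$ carries only spins $0$ and $1$. Since $\fL$ is invariant under rotations, it contains the spin-$2$ component of $\Hint$. That component is nonzero by anisotropy. The spin-$2$ representation is irreducible, so $\fL$ contains $\sum_{i<j}J_{ij}\vec\sigma_i\cdot M'\vec\sigma_j$ for every traceless symmetric $M'$. In particular, $D\in\fL$.

The two-qubit operator $2ZZ-XX-YY$ has eigenvalue $2$ on $\ket{00}$ and $\ket{11}$. Its other eigenvalues are $0$ and $-4$. As all $J_{ij}\ge0$, we have $D\le2\sum_{i<j}J_{ij}$. A state attains this bound exactly when it is supported on strings $s$ with $s_i=s_j$ whenever $J_{ij}>0$. By connectedness, these are the two constant strings.
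\end{proof}

\proofstep{2: A cyclic vector for two copies}

For the rest of this appendix, restrict all operators, and $\fL$ itself, to $\cK$. Write $h^{(2)}=h\otimes I+I\otimes h$.

\begin{lemma}\label{lem:cyclic}
Let $\mathcal V\subseteq\cK\otimes\cK$ be a subspace that contains $u\otimes w$ and is invariant under $h^{(2)}$ for all $h\in\fL$. Then $\mathcal V=\cK\otimes\cK$.
\end{lemma}
\begin{proof}
The map $\mathrm{ad}_{H_Z}$ is diagonalizable on $\fL$, with real eigenvalues. Write $\fL=\mathfrak n\oplus\mathfrak p$, where $\mathfrak n$ collects the negative eigenvalues and $\mathfrak p$ the nonnegative ones. If $[H_Z,h]=\lambda h$, then $h$ shifts eigenvalues of $H_Z$ by $\lambda$. Hence $\mathfrak pu\subseteq\mathbb Cu$ and $\mathfrak nw=0$.

By definition, $\cK$ is spanned by products of elements of $\fL$ applied to $u$. Reordering the factors of such a product changes it by shorter products. We can therefore move all factors from $\mathfrak p$ to the right. By induction on the length, $\cK$ is spanned by the vectors $h_1\cdots h_ru$ with $r\ge0$ and all $h_a\in\mathfrak n$. For these products,
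\[
h_1^{(2)}\cdots h_r^{(2)}(u\otimes w)=(h_1\cdots h_ru)\otimes w .
\]
Thus $\cK\otimes w\subseteq\mathcal V$.

The subspace $\{y:\cK\otimes y\subseteq\mathcal V\}$ is invariant under $\fL$, because $x\otimes hy=h^{(2)}(x\otimes y)-hx\otimes y$. It contains $w$, hence $u$ by a global rotation, and hence all of $\cK$.
\end{proof}

\proofstep{3: The two-copy symmetries}

\begin{lemma}\label{lem:two}
Suppose that an operator $C$ on $\cK\otimes\cK$ commutes with $h^{(2)}$ for all $h\in\fL$. Then $C=\alpha I+\beta\,\mathrm{SWAP}$ for some $\alpha,\beta\in\mathbb C$.
\end{lemma}
\begin{proof}
The operator $C$ preserves the top eigenspace of $D^{(2)}$, which is $\mathrm{span}\{u,w\}^{\otimes2}$ by Lemma~\ref{lem:D}. It also preserves the kernel of $H_Z^{(2)}$. The intersection of these spaces is spanned by $u\otimes w$ and $w\otimes u$. Therefore
\[
C(u\otimes w)=\alpha\,u\otimes w+\beta\,w\otimes u
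\]
for some $\alpha$ and $\beta$. The kernel of $C-\alpha I-\beta\,\mathrm{SWAP}$ contains $u\otimes w$ and is invariant under every $h^{(2)}$. By Lemma~\ref{lem:cyclic}, it is the whole space.
\end{proof}

\proofstep{4: From two copies to the Lie algebra}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\fL$ is closed under adjoints, it has a basis of Hermitian operators $e_a$ with $\Tr(e_ae_b)=\delta_{ab}$. For Hermitian $h\in\fL$, the matrix of $i\,\mathrm{ad}_h$ in this basis is real and antisymmetric. Hence $\sum_ae_a\otimes e_a$ commutes with every $h^{(2)}$. By Lemma~\ref{lem:two}, it equals $\alpha I+\beta\,\mathrm{SWAP}$.

Multiply this identity by $I\otimes K$ and trace over the second factor. For every operator $K$ on $\cK$, we get
\[
\sum_a\Tr(e_aK)\,e_a=\alpha\Tr(K)\,I+\beta K .
\]
The left side is the orthogonal projection of $K$ onto $\fL$. Taking $K=H_Z$, which lies in $\fL$ and is not scalar on $\cK$, gives $\beta=1$. So every traceless $K$ equals its projection and lies in $\fL$. Taking skew-Hermitian elements shows that the restriction of $\g$ contains $\su(\cK)$.

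This proves that (iii) implies (i). Schur's lemma shows that (i) implies (ii). Finally, the orthogonal projector onto $\cK$ is a nonzero symmetry, so (ii) implies (iii).
\end{proof}

\section{Universality on rectangular arrays}\label{app:box}

Here we prove Theorem~\ref{thm:box}. For a graph $G$ on $\Lambda$, put
\[
T=\sum_{i<j}a_{ij}(X_iZ_j+Z_iX_j)=\sum_jX_j\sum_{i\sim j}Z_i .
\]
Let $\fL_G$ be the complex Lie algebra generated by $H_X$, $H_Z$, $T$ and $Z_{\partial\Lambda}$.

\medskip\noindent\textbf{Proof sketch.}
Steps 1 and 2 hold on every graph. They remove the tail and establish parity splitting. Step 3 addresses the orbits of a block $F$ near a corner. Step 4 shows that individual control on $F$ would spread to all sites. Step 5 combines these facts to find all symmetries, and Step 6 treats few-body controls.

\proofstep{1: Removing the tail}

\begin{lemma}\label{lem:tail}
If $\Hint$ is dominated by $G$, then $\fL_G$ is contained in the complex Lie algebra generated by $H_X$, $H_Z$ and $\Hint$.
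\end{lemma}
\begin{proof}
Call the latter algebra $\fM$. It contains $\sum_j\sigma_j^-$, where $\sigma^-_j=\ket1\bra0_j$. We have $[\Hint,\sigma_j^-]=\varepsilon_j\sigma_j^-$, where
\[
\varepsilon_j=-2\sum_i(a_{ij}+t_{ij})Z_i\qquad\text{or}\qquad\varepsilon_j=\sum_i(a_{ij}+t_{ij})n_i
\]
in cases \eqref{eq:ising} and \eqref{eq:ryd}, respectively. The operator $\varepsilon_j$ is diagonal and does not act on site $j$. Applying a polynomial $f$ of $\mathrm{ad}_{\Hint}$ therefore gives $\sum_jf(\varepsilon_j)\sigma^-_j\in\fM$. The spectra are finite, so $f$ may be any real function. Adding the adjoint yields
\[
\sum_jf(\varepsilon_j)X_j\in\fM .
\]

In case \eqref{eq:ising}, the integer nearest to $-\varepsilon_j/2$ is $\sum_{i\sim j}Z_i$, whose parity is that of $\deg j$. Taking $f$ to be this integer gives $T$. Taking $f$ to be its parity gives $X_{\partial\Lambda}$.

In case \eqref{eq:ryd}, we have $\lfloor\varepsilon_j\rfloor=\sum_{i\sim j}n_i$. Hence $\sum_j(\deg j)X_j-T\in\fM$. Conjugation by the global rotation $Y^{\otimes N}$ negates the first term and fixes $T$, so both lie in $\fM$. By Lemma~\ref{lem:level}, $\partial\Lambda$ is addressable.
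\end{proof}

\proofstep{2: Parity splitting}

The next lemma adapts the splitting lemmas of Ref.~\cite{Mao} to $\fL_G$.

\begin{lemma}\label{lem:parity}
Let $\fM\supseteq\fL_G$ be a complex Lie algebra. If $A$ and $B$ are disjoint addressable sets, then
\[
H_{A,B}=\sum_{i\in A,\ j\in B,\ i\sim j}Z_iZ_j\in\fM .
\]
If $A$ is addressable, then so is $\partial A$.
\end{lemma}
\begin{proof}
We have $[X_B,[Z_A,T]]=4\sum_{i\in A,\,j\in B,\,i\sim j}Y_iY_j$. A global rotation turns this into $4H_{A,B}$.

Up to a phase, $e^{i\pi H_{A,B}/2}$ is the product of $Z_iZ_j$ over the edges between $A$ and $B$. It conjugates $X_B$ to $X_B-2X_{B\cap\partial A}$, so $B\cap\partial A$ is addressable. Apply this to the pairs $(A,A^c)$ and $(A^c,A)$. We find that $A^c\cap\partial A$ and $A\cap\partial(A^c)$ are addressable. Finally, $A\cap\partial A$ is the symmetric difference of $A\cap\partial\Lambda$ and $A\cap\partial(A^c)$.
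\end{proof}

Thus the indicators of addressable sets form a unital algebra of functions $\Lambda\to\mathbb F_2$ that is invariant under the adjacency operator.

\proofstep{3: Addressing the orbits of a block}

From now on, $G$ is the graph of the rectangular array. Order the axes so that $L_1\le\dots\le L_d$, put $\ell=\lfloor L_1/2\rfloor$, and define
\[
F=\{x\in\Lambda:\ \ell\ge x_1>x_2>\dots>x_d\ge1\}.
\]
This set is connected, since any of its sites can be lowered to $(d,\dots,1)$, starting with the last coordinate.

The blocks $gF$, with $g\in\Gamma$, are pairwise disjoint. Indeed, reflecting a coordinate that is at most $\ell$ makes it larger than $\ell$. If $x$ and $gx$ both lie in $F$, then $g$ involves no reflection, and the strict ordering forces $g=1$.

\begin{lemma}\label{lem:wave}
For each $x\in F$, the orbit $\Gamma x$ is addressable in $\fL_G$.
\end{lemma}
\begin{proof}
We compute over $\mathbb F_2$, and write $[\cdot]$ for the indicator of a condition. By Lemma~\ref{lem:parity}, indicators of addressable sets are closed under the Laplacian $(\Delta f)(y)=\sum_{y'\sim y}(f(y')+f(y))$. For integers $v$ and $\tau$, put
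\[
\phi_{L,\tau}(v)=[v\equiv\tau\bmod L]+[v\equiv1-\tau\bmod L],\qquad f_\tau(y)=\sum_{k=1}^d\phi_{L_k,\tau}(y_k).
\]
We have $\phi_{L,\tau}(0)=\phi_{L,\tau}(1)$ and $\phi_{L,\tau}(L+1)=\phi_{L,\tau}(L)$. At every site $v$ of the path $\{1,\dots,L\}$, including its ends, the Laplacian of $\phi_{L,\tau}$ is therefore
\[
\phi_{L,\tau}(v-1)+\phi_{L,\tau}(v+1)=\phi_{L,\tau+1}(v)+\phi_{L,\tau-1}(v).
\]
It follows that $f_{\tau+1}=\Delta f_\tau+f_{\tau-1}$. Both $f_0$ and $f_1$ equal the indicator of $\partial\Lambda$. By induction, every $f_\tau$ with $\tau\ge0$ is the indicator of an addressable set.

Collect these functions in the formal power series
\[
\Phi(y)=\sum_{\tau\ge1}f_\tau(y)z^\tau=\sum_{k=1}^d\frac{z^{y_k}+z^{L_k+1-y_k}}{1+z^{L_k}} .
\]
The level sets of $\Phi$ are addressable and $\Gamma$-invariant. It remains to show that $\Phi(y)=\Phi(x)$ implies $y\in\Gamma x$.

After reflections, we may assume $y_k\le L_k+1-y_k$ for all $k$. Then $L_k+1-y_k>\ell$, so $\Phi(y)\equiv\sum_kz^{y_k}$ modulo $z^{\ell+1}$. The same holds for $x$, whose $d$ coordinates are distinct and at most $\ell$. Hence $y_{\rho(k)}=x_k$ for some permutation $\rho$ and all $k$. Subtracting $\sum_kz^{x_k}$ from both series gives
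\begin{equation}\label{eq:psi}
\sum_k\Psi(L_k,x_k)=\sum_k\Psi(L_{\rho(k)},x_k),\qquad\Psi(L,v)=\frac{z^{L+1-v}+z^{L+v}}{1+z^L}.
\end{equation}
The lowest term of $\Psi(L,v)$ is $z^{L+1-v}$.

Suppose that $k$ is the first index with $L_{\rho(k)}\ne L_k$, and cancel the earlier summands in Eq.~\eqref{eq:psi}. The remaining lengths on the right are a rearrangement of $L_k,\dots,L_d$. Thus they are all at least $L_k$, and $L_{\rho(k)}>L_k$. Since $x$ is strictly decreasing, the monomial $z^{L_k+1-x_k}$ occurs in exactly one remaining summand on the left and in none on the right. This is a contradiction. So $\rho$ permutes only axes of equal length, and $y\in\Gamma x$.
\end{proof}

\begin{lemma}\label{lem:block}
For every traceless operator $K$ supported on $F$, the sum $\sum_{g\in\Gamma}U_gKU_g^\dagger$ lies in $\fL_G$.
\end{lemma}
\begin{proof}
We first show that an edge between two different orbits in $\Gamma F$ lies inside one block. Let $x\in F$, and let $y\in\Gamma F$ be a neighbor of $x$. If all coordinates of $y$ are at most $\ell$, then they are distinct and weakly decreasing, so $y\in F$. Otherwise $x_1=\ell$ and $y_1=\ell+1$. Since $y\in\Gamma F$, we have $L_1+1-y_1\le\ell$. Hence $L_1=2\ell$, and $y$ is a mirror image of $x$, in the same orbit.

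Consequently, $H_{\Gamma x,\Gamma x'}=\sum_gZ_{gx}Z_{gx'}$ for adjacent $x,x'\in F$. By Lemmas~\ref{lem:parity} and~\ref{lem:wave}, the claim holds for $K=X_x$, $Z_x$ and $Z_xZ_{x'}$. Since $F$ is connected, these operators generate all traceless operators on $F$ as a Lie algebra. (This is standard, and also follows from Theorem~\ref{thm:main}.) The map $K\mapsto\sum_gU_gKU_g^\dagger$ preserves commutators, because the blocks are disjoint.
\end{proof}

\proofstep{4: Spreading individual control}

\begin{lemma}\label{lem:spread}
Suppose that $\ell\ge d+2$. Let $\fM$ be the Lie algebra generated by $\fL_G$ and all $Z_x$ with $x\in F$. Then every single site is addressable in $\fM$.
\end{lemma}
\begin{proof}
Let $\Sigma\supseteq F$ be the set of individually addressable sites. For $x\in\Sigma$, the set $\partial\{x\}$ of its neighbors is addressable. This gives two rules.
\begin{enumerate}
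\item[(1)] If $x$ and all but one of its neighbors lie in $\Sigma$, so does the last neighbor.
\item[(2)] If three corners of a unit square lie in $\Sigma$, so does the fourth. Indeed, the common neighbors of two opposite corners are exactly the other two corners.
\end{enumerate}

Let $\Lambda'$ be a maximal rectangular subarray of $\Sigma$ that meets $F$. Suppose that a site of $\Sigma\setminus\Lambda'$ is adjacent to $\Lambda'$. Repeated use of rule (2) along the adjacent face then puts a whole new layer in $\Sigma$, contrary to maximality. So there is no such site.

Since $F$ is connected, it follows that $F\subseteq\Lambda'$. Now $F$ contains $(d,\dots,1)$ and $(d+2,\dots,3)$, so all sides of $\Lambda'$ have at least three sites. If $\Lambda'\ne\Lambda$, choose a face of $\Lambda'$ beyond which $\Lambda$ continues. A site in the relative interior of this face has exactly one neighbor outside $\Lambda'$. Rule (1) puts that neighbor in $\Sigma$, a contradiction.
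\end{proof}

\proofstep{5: All symmetries come from the point group}

\begin{proposition}\label{prop:commutant}
Under the size assumptions of Theorem~\ref{thm:box}, every operator $C$ that commutes with $\fL_G$ is a linear combination of the $U_g$.
\end{proposition}
\begin{proof}
Put $\Lambda_0=\Lambda\setminus\Gamma F$. For a permutation $\pi$ of the set $\Gamma$, let $W_\pi$ be the operator on the qubits of $\Gamma F$ that moves $gx$ to $\pi(g)x$ for all $g\in\Gamma$ and $x\in F$. Lemma~\ref{lem:block} and Schur--Weyl duality give
\begin{equation}\label{eq:SW}
C=\sum_\pi W_\pi\otimes C_\pi ,
\end{equation}
where each $C_\pi$ acts on $\Lambda_0$.

If $d=1$, the two operators $W_\pi$ are the identity and the reflection, and they are linearly independent. The set $\Lambda_0$ is addressable and has at most one site. Both $C_\pi$ are therefore scalars, which proves the claim. Assume from now on that $d\ge2$, so $\ell\ge d+2$.

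\emph{Splitting the generators.} Partition $\Lambda$ into the \emph{cells} $\Lambda_0$ and $\Gamma x$, for $x\in F$. All cells are addressable in $\fL_G$. For cells $A$ and $B$, possibly equal, let $T_{A,B}$ be the part of $T$ on the edges joining $A$ to $B$. If $A\ne B$, then $T_{A,B}$ is proportional to $[H_Y,H_{A,B}]$ and lies in $\fL_G$. Subtracting these parts from $T$ leaves $\sum_AT_{A,A}$. Applying $\frac14\mathrm{ad}_{Z_A}^2$ to this sum isolates $T_{A,A}$. Hence the operators
\begin{equation}\label{eq:pieces}
X_A,\qquad Z_A,\qquad Z_{A\cap\partial\Lambda},\qquad T_{A,B}
\end{equation}
lie in $\fL_G$ and generate it. Each acts on at most two cells.

\emph{Separating the terms.} Let $h$ be one of the operators \eqref{eq:pieces}. There is a set $F'\subset F$ with $|F'|=|F|-2$ such that $h$ acts trivially on $\Gamma F'$. Using $2k\le2^k$, we have
\begin{equation}\label{eq:size}
|F'|=\binom{\ell}{d}-2\ \ge\ \binom{d+2}{2}-2\ \ge\ \frac{d(d+1)}2\ \ge\ \log_2(2^dd!)\ \ge\ \log_2|\Gamma| .
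\end{equation}
Factor $W_\pi=W'_\pi\otimes W''_\pi$, with $W'_\pi$ acting on $\Gamma F'$. By Eq.~\eqref{eq:size}, there is a basis state that carries a different bit string on each block $gF'$. The operators $W'_\pi$ map it to distinct basis states, so they are linearly independent. The equation
\[
0=[C,h]=\sum_\pi W'_\pi\otimes[W''_\pi\otimes C_\pi,h]
\]
therefore holds term by term. As $h$ was arbitrary, each term $Q_\pi=W_\pi\otimes C_\pi$ of Eq.~\eqref{eq:SW} commutes with $\fL_G$.

\emph{Identifying each term.} Let $g=\pi(1)$. For $x\in F$ we have $Q_\pi Z_x=Z_{gx}Q_\pi$, so $U_g^\dagger Q_\pi$ commutes with $Z_x$. It also commutes with $\fL_G$, since both factors do. By Lemma~\ref{lem:spread}, it commutes with every one-qubit Pauli operator. Hence $Q_\pi$ is a multiple of $U_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}(a)]
The first assertion follows from Lemma~\ref{lem:tail} and Proposition~\ref{prop:commutant}. Since $T\in\fL$, adding $T$ to the controls changes neither $\g$ nor the symmetries. The operator $T$ is an anisotropic interaction of the form \eqref{eq:int}, with $J_{ij}=a_{ij}\ge0$. The second assertion follows from Theorem~\ref{thm:main}, with $T$ as the interaction and $\Hint$ as an additional control.
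\end{proof}

\proofstep{6: Few-body controls}

\begin{lemma}\label{lem:indep}
Let $d\ge2$, all $L_k\ge8$ and $q\le N/13$. If the operators $K_g$ are $q$-body and $\sum_{g\in\Gamma}K_gU_g=0$, then every $K_g$ vanishes.
\end{lemma}
\begin{proof}
Suppose not. After multiplying on the right by a suitable $U_g^\dagger$, we may assume $K_1\ne0$. Choose a bit string $e$ for which $p(s)=\bra{s\oplus e}K_1\ket{s}$ is not identically zero. The function $p$ is a multilinear polynomial of degree at most $q$ in the bits of $s$. Pick a monomial of maximal degree. Every assignment of the variables outside it leaves a nonzero polynomial. Hence $p(s)\ne0$ with probability at least $2^{-q}$ for uniformly random $s$.

Write $U_g\ket s=\ket{gs}$. If $p(s)\ne0$, then $\bra{s\oplus e}K_g\ket{gs}\ne0$ for some $g\ne1$. For that $g$, the Hamming weight $\omega_g$ of $s\oplus gs\oplus e$ is at most $q$.

Now fix $g\ne1$. Its fixed sites satisfy a nontrivial affine equation. For some axis, each parallel line therefore contains at most one of them, so there are at most $N/8$ in total. Deleting one site from each cycle of $g$ leaves at least $7N/16$ sites. At these sites, the bits of $s\oplus gs\oplus e$ are independent and uniform. Markov's inequality and $(5/8)^3<1/4$ give
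\[
\Pr(\omega_g\le q)\le4^q\,\mathbb E\,4^{-\omega_g}\le4^q(5/8)^{7N/16}\le2^{2q-7N/24}.
\]
A union bound yields $2^{-q}\le|\Gamma|\,2^{2q-7N/24}$. Moreover, $\log_2|\Gamma|\le d(d+1)/2\le3\cdot8^{d-2}\le3N/64$. Therefore
\[
\frac7{24}\le\frac{3q+\log_2|\Gamma|}{N}\le\frac3{13}+\frac3{64},
\]
which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}(b)]
If some $U_g$ with $g\ne1$ is a symmetry, the system is not universal. Conversely, suppose that the system is not universal. By part (a), it has a symmetry $C=\sum_gc_gU_g$ with $c_{g_0}\ne0$ for some $g_0\ne1$.

If $d=1$, then $U_{g_0}=(C-c_1I)/c_{g_0}$ is a symmetry. If $d\ge2$, then $N\ge64$, so every control $h$, including $\Hint$, is $\lfloor N/13\rfloor$-body. We have
\[
0=[C,h]=\sum_gc_g\,(U_ghU_g^\dagger-h)\,U_g .
\]
Lemma~\ref{lem:indep} gives $U_{g_0}hU_{g_0}^\dagger=h$ for every control $h$. Again $U_{g_0}$ is a symmetry.
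\end{proof}

\begin{remark}[Comparison with the earlier proof for chains]
The proof in Ref.~\cite{Hu} uses the assertion that the uniform controls generate all of $\{h\in\su(2^N):[h,R]=0\}$, where $R$ is the reflection. For odd $N\ge3$, this assertion needs a correction. The three generators and all their commutators satisfy $\Tr(Rh)=0$, whereas $\Tr(RZ_1Z_N)\ne0$. Our argument does not use the assertion, and it confirms their theorem for all $N\ge2$.
\end{remark}

\section{Universality on trees}\label{app:tree}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
A nontrivial automorphism that preserves all fields is a nonscalar symmetry. Assume that there is none.

Color each site $j$ by the list of its field vectors in $H_1,\dots,H_m$. Averaging a field with its conjugate by $Z^{\otimes N}$ isolates its $Z$ component. Global rotations give the other components in the same way. By Lemma~\ref{lem:level}, every color class is addressable in $\fL$. Let $\mathcal F$ be the algebra of $\mathbb F_2$-valued indicators of addressable sets. By Lemmas~\ref{lem:tail} and~\ref{lem:parity}, it is invariant under the adjacency operator.

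Let $P$ be a finite rooted tree with colored vertices. Let $\mathrm{hom}_P(v)$ count the maps $P\to G$ that preserve colors, send edges to edges, and send the root to $v$. Let $\mathrm{inj}_P(v)$ count the injective ones. If $P_1,\dots,P_r$ are the subtrees rooted at the children of the root, then
\[
\mathrm{hom}_P(v)=[v\text{ has the color of the root}]\prod_{a=1}^r\ \sum_{v'\sim v}\mathrm{hom}_{P_a}(v').
\]
By induction, $\mathrm{hom}_P\bmod2$ lies in $\mathcal F$.

Sort the maps counted by $\mathrm{hom}_P$ according to the partition $\theta$ of $P$ into fibers. Each fiber has one color and contains no edge. The maps with partition $\theta$ correspond to the injective maps of the quotient $P/\theta$, in which parallel edges are merged. This quotient is connected, and it embeds in $G$ only if it is a tree. Hence
\[
\mathrm{hom}_P=\mathrm{inj}_P+\sum_\theta\mathrm{inj}_{P/\theta},
\]
where each $P/\theta$ in the sum is a rooted colored tree with fewer vertices than $P$. A second induction shows that $\mathrm{inj}_P\bmod2$ lies in $\mathcal F$.

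Now take $P=G$, rooted at a site $x$. Then $\mathrm{inj}_P(v)$ counts the color-preserving automorphisms that send $x$ to $v$. By assumption, this count is $1$ for $v=x$ and $0$ otherwise. Thus every site is addressable, and every symmetry is scalar. Theorem~\ref{thm:main} gives universality.
\end{proof}

\end{document}
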